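\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{PP}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\even}{\mathrm{even}}

\begin{document}

\title{Short Proofs of the Two-Slice and Projection Theorems\\ for the Parity Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The parity polytope is the convex hull of the binary vectors of length $d$ and even weight. Euclidean projection onto it is the check-node step in the linear programming decoder of Barman, Liu, Draper and Recht. They showed that each point of the polytope is a mixture of vertices of two consecutive even weights. They also showed that the projection is a shift followed by clipping, computable in $O(d\log d)$ arithmetic operations and comparisons.

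We give short, self-contained proofs of these results. The first follows from one exchange step. For the second we apply Wagner's rule, ``flip the least reliable bit,'' to the residual of the projection. One chain of inequalities then gives both the face that contains the projection and the size of the shift. The proof uses no majorization, no duality or Karush--Kuhn--Tucker theorem, and no prior description of the polytope by inequalities. That description follows as a corollary.
\end{abstract}

\section{Introduction}

Linear programming (LP) decoding, due to Feldman, Wainwright and Karger~\cite{FWK}, relaxes each parity check of a binary code to membership in a parity polytope $\PP_d$. Barman, Liu, Draper and Recht~\cite{BLDR} made it practical for long codes by applying the alternating direction method of multipliers (ADMM). In each iteration, their decoder projects one vector onto $\PP_d$ for every check of degree $d$.

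The obstacle is that $\PP_d$ has exponentially many vertices and facets. The main technical result of~\cite{BLDR}, developed in its Section~4, overcomes this in two parts. The \emph{two-slice theorem} writes any point of $\PP_d$ using only vertices of weights $r$ and $r+2$, for one even $r$. The \emph{projection theorem} finds the two slices that serve for the projection of a given vector, reduces the projection to a scalar equation, and solves that equation in $O(d\log d)$ operations. The proof passes through a majorization description of $\PP_d$, a dual pair of linear programs, a perturbation argument, and a Karush--Kuhn--Tucker (KKT) system with six groups of multipliers.

In this paper we prove both parts, for every $d\ge1$, starting from the definition of $\PP_d$. They are Theorems~\ref{thm:slice} and~\ref{thm:proj} and Proposition~\ref{prop:alg} below. We do not revisit the convergence of ADMM, which~\cite{BLDR} takes from general theory.

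The projection has been simplified before. Zhang, Heusdens and Kleijn~\cite{ZHK} reduced the two-slice computation to a projection onto a simplex, with linear expected running time. Zhang and Siegel~\cite{ZS13} worked with facets in place of slices, and Wasson and Draper~\cite{WD} combined the two ideas. Gensheimer \emph{et al.}~\cite{GDKRW} built a recursive method on the facet approach. That approach, as presented in~\cite{WD,GDKRW}, is the simplest earlier one we know. It rests on the following steps:
\begin{enumerate}
\item the box and odd-set inequalities describe $\PP_d$ completely~\cite{Jer};
\item a point of the cube violates at most one odd-set inequality~\cite{TS}, and a cut search finds it~\cite{ZS12};
\item an inequality violated by the clipped input is tight at the projection~\cite{ZS13};
\item the quadratic program on the resulting face is solved through its optimality conditions.
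\end{enumerate}
Our proof takes none of these as input. It starts from the projection $z$ of $v$ and uses the fact that $z$ maximizes the linear function with coefficient vector $v-z$. Linear optimization over $\PP_d$ is easy, and comparing $z$ with a single vertex settles the face and the quadratic program together. This is Lemma~\ref{lem:res}.

The theorems are those of~\cite{BLDR}, and the tools are classical. The rule for optimizing over even vectors is Wagner's~\cite{SB}. It also appears in the appendix of~\cite{BLDR}, for a different decoder. Studying a polytope through the maximizers of an arbitrary objective is the method of Lov\'asz's proof of the matching polytope theorem~\cite{Lov}. Maurras and Stephan~\cite{MS} use it for a class of polytopes that includes $\PP_d$. Ramanath \emph{et al.}~\cite{RKPSB} suggest projecting onto $\PP_d$ with Wolfe's algorithm, which calls linear optimization repeatedly. Exchanging elements to lower a sum of squares is a standard device, and our formula for the shift is the usual threshold for simplex projection~\cite{DSSC}. Our contribution is the short derivation, and chiefly the use of Wagner's rule on the residual.

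Section~\ref{sec:back} fixes notation and records two elementary facts. Section~\ref{sec:geom} contains the proofs and the algorithm, and Section~\ref{sec:concl} concludes.

\section{Background}
\label{sec:back}

Fix $d\ge1$. The \emph{weight} $|e|$ of $e\in\{0,1\}^d$ is its number of ones, and we call $e$ even or odd according to its weight. The parity polytope is
\[
\PP_d=\operatorname{conv}\{e\in\{0,1\}^d : |e|\text{ is even}\}.
\]
Rounding down and up to an even integer are written $\lfloor\cdot\rfloor_{\even}$ and $\lceil\cdot\rceil_{\even}$. We write $\Pi_K$ for Euclidean projection onto a nonempty closed convex set $K$. The map $\clip=\Pi_{[0,1]^d}$ replaces each coordinate by the nearest point of $[0,1]$.

The first fact is the usual characterization of a projection. For $z\in K$,
\begin{equation}
\label{eq:var}
z=\Pi_K(v)\quad\Longleftrightarrow\quad z\text{ maximizes }x\mapsto(v-z)^Tx\text{ over }K.
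\end{equation}
Indeed, moving from $z$ to $z+t(x-z)$ changes the squared distance to $v$ by $t^2\|x-z\|_2^2-2t(v-z)^T(x-z)$. This is nonnegative for all $t\in[0,1]$ exactly when $(v-z)^T(x-z)\le0$.

The second fact concerns distances to a binary vector $o$. Let $f=2o-\mathbf 1\in\{\pm1\}^d$ be its \emph{sign vector}. For $x\in[0,1]^d$,
\begin{equation}
\label{eq:aff}
|x_i-o_i|=f_i(o_i-x_i),\qquad\text{and so}\qquad \|x-o\|_1=|o|-f^Tx.
\end{equation}
Thus $\|x-o\|_1$ is affine on the cube. If $o$ is odd, this function is at least $1$ at every even vector. Hence
\begin{equation}
\label{eq:valid}
\|x-o\|_1\ge1\qquad\text{for all }x\in\PP_d\text{ and all odd }o.
\end{equation}

\section{The geometry of $\PP_d$ and projection onto $\PP_d$}
\label{sec:geom}

We prove the two-slice theorem in Section~\ref{sec:slice}. The remaining subsections do not depend on it. In Section~\ref{sec:res} we show that the projection either equals the clipped input or lies at $\ell_1$ distance one from an odd vertex. In Section~\ref{sec:form} we read off that vertex from the input, and in Section~\ref{sec:alg} we compute the shift. Section~\ref{sec:facets} recovers the statements used in the facet approach.

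\subsection{Two Slices Suffice}
\label{sec:slice}

The idea is to choose the representation in which the weight varies least.

\begin{theorem}[{Two slices; \cite[Lemma~2]{BLDR}}]
\label{thm:slice}
A vector $u\in\R^d$ lies in $\PP_d$ if and only if it is a convex combination of binary vectors with weights in $\{r,r+2\}$, where $r=\lfloor\|u\|_1\rfloor_{\even}$.
\end{theorem}

\begin{proof}
Any such combination lies in $\PP_d$. Conversely, let $u\in\PP_d$. The representations $u=\sum_e p_e\,e$ as a convex combination of even vectors form a compact set. Choose one that minimizes $\sum_e p_e|e|^2$.

Suppose that $p_a,p_b>0$ and $|a|\ge|b|+4$. Pick two positions where $a$ is $1$ and $b$ is $0$, and move these two ones from $a$ to $b$. The resulting vectors $a',b'$ are even, and
\[
a'+b'=a+b,\qquad |a|^2+|b|^2-|a'|^2-|b'|^2=4(|a|-|b|-2)>0.
\]
Transferring mass $\min(p_a,p_b)$ from $a$ to $a'$ and from $b$ to $b'$ therefore contradicts minimality. So if $s$ is the least weight used, only $s$ and $s+2$ can be used. The mean weight $\|u\|_1$ lies in $[s,s+2)$, which gives $s=r$.
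\end{proof}

\subsection{The Residual of the Projection}
\label{sec:res}

Wagner's rule maximizes $c^Tx$ over even vectors by setting each bit according to the sign of $c_i$ and then, if the result is odd, flipping a bit with the least $|c_i|$. We apply it to the residual.

\begin{lemma}
\label{lem:res}
Let $v\in\R^d$, $z=\Pi_{\PP_d}(v)$ and $\hat z=\clip(v)$. If $z\ne\hat z$, then there are an odd vector $o$, with sign vector $f$, and a number $\beta>0$ such that
\begin{enumerate}
\item[(a)] $\|z-o\|_1=1$;
\item[(b)] $f_i(v_i-z_i)\ge\beta$ for all $i$, with equality whenever $z_i\ne o_i$;
\item[(c)] $\|\hat z-o\|_1<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $c=v-z$. By~\eqref{eq:var}, $z$ maximizes $c^Tx$ over $\PP_d$ but not over the cube. So no even vector maximizes $c^Tx$ over the cube. Let $o$ be a binary vector that does. Then $o$ is odd, and no $c_i$ is zero, since flipping such a bit would give an even maximizer. Hence $f_ic_i=|c_i|$ and $\beta:=\min_i|c_i|>0$.

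Flip one bit of $o$ with $|c_i|=\beta$ to get an even vector $e$. Using $c^Tz\ge c^Te$, then~\eqref{eq:aff} and~\eqref{eq:valid}, we obtain
\begin{equation}
\label{eq:chain}
\beta=c^T(o-e)\ \ge\ c^T(o-z)=\sum_i|c_i|\,|z_i-o_i|\ \ge\ \beta\,\|z-o\|_1\ \ge\ \beta .
\end{equation}
All three inequalities are therefore equalities. The last gives~(a), and the middle one gives~(b).

By~(b), $v_i>z_i$ where $o_i=1$, and $v_i<z_i$ where $o_i=0$. After clipping, $|\hat z_i-o_i|\le|z_i-o_i|$, with strict inequality whenever $z_i\ne o_i$. Summing and using~(a) gives~(c).
\end{proof}

\subsection{Constituent Parity and the Form of the Projection}
\label{sec:form}

A permutation of coordinates is an isometry that preserves $\PP_d$, so it commutes with the projection. We may thus assume $v_1\ge\dots\ge v_d$, with ties broken arbitrarily. Following~\cite{BLDR}, put
\[
\hat z=\clip(v),\qquad r=\lfloor\|\hat z\|_1\rfloor_{\even},\qquad z(t)=\clip(v-t\,\mathbf f_r),
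\]
where $\mathbf f_r\in\R^d$ has entries $+1$ in positions $i\le r+1$ and $-1$ elsewhere. The integer $r$ is called the \emph{constituent parity} of $\hat z$. Let $\beta_{\max}=(v_{r+1}-v_{r+2})/2$ if $r\le d-2$, and let $\beta_{\max}=v_d$ if $r=d-1$.

\begin{theorem}[{Projection; \cite[Lemmas~3 and~4]{BLDR}}]
\label{thm:proj}
Let $v\in\R^d$ satisfy $v_1\ge\dots\ge v_d$, and let $z=\Pi_{\PP_d}(v)$. Then
\begin{equation}
\label{eq:parity}
\lfloor\|\hat z\|_1\rfloor_{\even}\le\|z\|_1\le\lceil\|\hat z\|_1\rceil_{\even}.
\end{equation}
If $\mathbf f_r^T\hat z\le r$, then $z=\hat z$. Otherwise $r<d$, the equation $\mathbf f_r^Tz(t)=r$ has a solution $\beta\in(0,\beta_{\max}]$, and $z=z(t)$ for every solution $t$.
\end{theorem}

\begin{proof}
Suppose first that $z=\hat z$. Then~\eqref{eq:parity} is immediate. Also $\mathbf f_r^T\hat z\le r$: this is trivial if $r=d$, and otherwise it is~\eqref{eq:valid} for the odd vector with sign vector $\mathbf f_r$.

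It remains to show that if $z\ne\hat z$, then $\mathbf f_r^T\hat z>r$ and the other claims hold. Take $o$, $f$ and $\beta$ from Lemma~\ref{lem:res}.

\emph{The weight of $o$.} By~(c), $\|\hat z\|_1$ lies strictly between the consecutive even integers $|o|-1$ and $|o|+1$. By~(a), $\|z\|_1$ lies weakly between them. This proves~\eqref{eq:parity} and shows that $r+1=|o|\le d$.

\emph{The positions of its ones.} If $o_i=1$ and $o_j=0$, then~(a) gives $(1-z_i)+z_j\le1$. Together with~(b), this yields
\[
v_i-\beta\ \ge\ z_i\ \ge\ z_j\ \ge\ v_j+\beta .
\]
So the ones of $o$ precede its zeros, and $f=\mathbf f_r$. If $r\le d-2$, taking $i=r+1$ and $j=r+2$ gives $\beta\le\beta_{\max}$. If $r=d-1$, the same bound follows from $v_d-\beta\ge z_d\ge0$. By~\eqref{eq:aff}, statements~(a) and~(c) now read $\mathbf f_r^Tz=r$ and $\mathbf f_r^T\hat z>r$.

\emph{The formula.} By~(b), $v_i-\beta f_i=z_i$ where $z_i\ne o_i$. Where $z_i=o_i$, (b) shows that $v_i-\beta f_i$ is at least $1$ if $o_i=1$ and at most $0$ if $o_i=0$. In every case it clips to $z_i$, so $z=z(\beta)$. Finally, each term of $\mathbf f_r^Tz(t)$ is nonincreasing in $t$, so all solutions of $\mathbf f_r^Tz(t)=r$ give the same vector.
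\end{proof}

\subsection{Projection Algorithm}
\label{sec:alg}

Lemma~\ref{lem:res} also gives $\beta$ in closed form, so Algorithm~\ref{alg:proj} does not need to track active sets.\footnote{The search in~\cite{BLDR} is shortened using the bounds $\beta\le v_{r+1}$ and $\beta<1-v_{r+2}$. We need neither. Both follow from Lemma~\ref{lem:res}(b), provided the second is read as a weak inequality for $r\le d-2$. Equality does occur: for $v=(2,\frac12)$ the projection is $(1,1)$, and the least valid shift is $\frac12$.}

\begin{algorithm}[ht]
\caption{Euclidean projection of $v\in\R^d$ onto $\PP_d$}
\label{alg:proj}
\begin{algorithmic}[1]
\STATE Sort $v$ into nonincreasing order, and compute $\hat z$, $r$ and $\mathbf f_r$.
\STATE If $\mathbf f_r^T\hat z\le r$, \textbf{return} $\hat z$ in the original coordinate order.
\STATE Set $w_i=1-v_i$ for $i\le r+1$, and $w_i=v_i$ for $i>r+1$.
\STATE Sort $w$, and for $1\le k\le d$ let $S_k$ be the sum of its $k$ largest entries.
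\STATE Set $\beta=\min_{1\le k\le d}\,(1-S_k)/k$.
\STATE \textbf{return} $\clip(v-\beta\,\mathbf f_r)$ in the original coordinate order.
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:alg}
For every $v\in\R^d$, Algorithm~\ref{alg:proj} returns $\Pi_{\PP_d}(v)$. It uses $O(d\log d)$ comparisons and arithmetic operations on real numbers.
\end{proposition}

\begin{proof}
Step~2 is correct by Theorem~\ref{thm:proj}. If the algorithm continues, the proof of that theorem gives $z=z(\beta)$ and $f=\mathbf f_r$, with $o$, $f$ and $\beta$ as in Lemma~\ref{lem:res}. We check that Step~5 computes this $\beta$.

Since $w_i=f_i(o_i-v_i)$, we have $|z_i-o_i|=w_i+f_i(v_i-z_i)$. By~(b) this is at least $w_i+\beta$, with equality whenever it is positive. So it equals $\max(w_i+\beta,0)$. With $S_0=0$, statement~(a) becomes
\[
1=\sum_i\max(w_i+\beta,0)=\max_{0\le k\le d}(S_k+k\beta).
\]
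The maximum is not attained at $k=0$. Hence $\beta\le(1-S_k)/k$ for all $k\ge1$, with equality for some $k$. The cost is two sorts and $O(d)$ further operations.
\end{proof}

As an illustration take $v=(\frac{11}4,1,\frac12)$, which is the example of~\cite{GDKRW} after sorting. Here $r=2$ and $w=(-\frac74,0,\frac12)$. Step~5 gives $\beta=\min(\frac12,\frac14,\frac34)=\frac14$, and the projection is $(1,\frac34,\frac14)$.

\subsection{Recovering the Facet Approach}
\label{sec:facets}

The proofs of the main results are complete. We add that the structural facts behind the facet approach also follow from Lemma~\ref{lem:res}.

\begin{corollary}[\cite{Jer,TS,ZS13,ZHK,WD}]
A point $x\in[0,1]^d$ lies in $\PP_d$ if and only if $\|x-o\|_1\ge1$ for every odd $o$. If $v\in\R^d$ and $\clip(v)\notin\PP_d$, then exactly one odd $o$ satisfies $\|\clip(v)-o\|_1<1$. In that case $\Pi_{\PP_d}(v)$ is the projection of $v$ onto the simplex spanned by the $d$ neighbors of $o$ in the cube.
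\end{corollary}

\begin{proof}
If $\clip(v)\notin\PP_d$, then Lemma~\ref{lem:res} applies, and~(c) supplies $o$. It is unique because distinct odd vectors are at $\ell_1$ distance at least $2$. Taking $v=x$ and recalling~\eqref{eq:valid} gives the first claim. By~(a), $z=\Pi_{\PP_d}(v)$ is the convex combination of the neighbors of $o$ with coefficients $|z_i-o_i|$. Their simplex thus contains $z$ and lies in $\PP_d$, so $z$ is its nearest point to $v$.
\end{proof}

\section{Conclusion}
\label{sec:concl}

The two-slice theorem and the projection theorem of~\cite{BLDR} have short and independent proofs. The first comes from minimizing the variance of the weight. The second comes from the equality case of~\eqref{eq:chain}, which also gives the shift a meaning in terms of decoding. When clipping does not suffice, $\beta$ is the magnitude of the least reliable coordinate of the residual. That is the price Wagner's rule pays to repair the parity.

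\end{document}
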